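# The Exact Price of Ignoring Non-Compliance in Online Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online feedback optimization (OFO) is usually deployed as if every agent implemented its setpoint. We determine how much this costs when the agents respond randomly. For scalar agents and smooth, strongly convex costs, we find the exact worst-case ratio between the long-run cost of the standard algorithm and the optimal cost. The ratio depends only on the condition number of the cost and the coefficient of variation of the response. The upper bound allows time-varying problems and dependent, heterogeneous, nonlinear agents, for which the optimization problem may be non-convex. The matching lower bound holds for independent linear agents with any prescribed gain distribution of positive mean and finite, positive variance. We also obtain the exact ratio for vector-valued agents and imperfect compliance estimates, and evaluate it for a model of photovoltaic inverters.

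## 1 Introduction

This paper concerns networks whose agents do not do exactly as they are told. In the model of Lauand and Bernstein [1], a controller issues a setpoint $u_n\in\mathbb R^d$, and the implemented input and resulting output are

$$x_n=\varphi(u_n,\Phi_{n+1}),\qquad y_n=Cx_n+Dr_n .$$

Here $\{\Phi_n\}$ is i.i.d. and $\{r_n\}$ is a deterministic disturbance. In the basic example, agent $i$ delivers a random fraction of its setpoint: $x_n^i=\Phi^i_{n+1}u^i_n$. Collect the input and output costs into $G^{(n)}(x)=g_x^{(n)}(x)+g_y^{(n)}(Cx+Dr_n)$. The operator would like to apply

$$u_n^*\in\arg\min_{u\in\mathcal U^{(n)}}J^{(n)}(u),\qquad J^{(n)}(u):=\mathsf E[G^{(n)}(\varphi(u,\Phi))].\tag{1}$$

OFO algorithms take the form

$$u_{n+1}=\mathsf{Proj}_{\mathcal U^{(n)}}\{u_n-\alpha\hat g_n\},\qquad \hat g_n\approx (A^\circ_{n+1})^{\intercal}\nabla G^{(n)}(x_n),\tag{2}$$

where $\hat g_n$ is built from measurements. The stochastic algorithm of [1], called S-OFO, takes $A^\circ_{n+1}$ to be an estimate of the realized Jacobian of $\varphi$. The conventional algorithm [2], called D-OFO in [1], takes $A^\circ_{n+1}=I$ and needs no such estimate.

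The two are compared in [1] by simulation. D-OFO is competitive for some compliance distributions and much worse for others. This raises the question studied here: *by what factor can ignoring non-compliance increase the cost?* We call the worst-case factor, for static problems with exact measurements and small step-size, the *price* of ignoring non-compliance.

**Contributions:** Let $\kappa$ be the condition number of the cost and $c$ the coefficient of variation of the response. For scalar agents, we show that the price equals the function $\mathcal P(\kappa,c)$ defined in (5) by a one-dimensional maximization. No other feature of the compliance distribution matters.

Writing $c=\tan\theta$, the price is closely approximated by

$$\mathcal R(\kappa,\theta):=\Big(\frac{\kappa_\theta+\kappa}{\kappa_\theta-\kappa}\Big)^2,\qquad \kappa_\theta:=\cot^2\frac\theta2,\tag{3}$$

with $\mathcal R:=\infty$ for $\kappa\ge\kappa_\theta$. We show that $\mathcal R$ is itself the exact price over a broader model, in which the agents are vector-valued and $A^\circ_{n+1}$ has relative error $\sin\theta$. Both upper bounds hold in finite time for time-varying problems, up to an additive tracking term.

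**Relevant Literature:**

*OFO with model mismatch.* The closest analysis is that of Colombino, Simpson-Porco and Bernstein [3]. They certify convergence with an inexact Jacobian and bound the distance between the limit and a KKT point. Distance bounds are also known for decentralized controllers [4] and for misestimated price sensitivities [5]. The mean-square error bound of [1] contains a term linear in the error of $A^\circ_{n+1}$. These works do not identify a worst-case cost ratio.

*Decision-dependent distributions.* D-OFO can be viewed as repeated gradient descent in performative prediction [7], with $x_n-\mathsf E[x_n\mid u_n]$ as the decision-dependent noise. That theory, including its recent extension to OFO [6], bounds the distance between stable and optimal points under a small-gain condition. Stable points can nevertheless be arbitrarily suboptimal [8]. For identical agents, the small-gain condition reads $\kappa c<1$. With gains uniform on $[0,1]$ it requires $\kappa<\sqrt3$, while the present results give the exact, finite ratio for all $\kappa<7+4\sqrt3\approx13.9$.

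*Proof techniques.* Passing from a pointwise inequality to a guarantee for no-regret dynamics follows the local smoothness method [10] and the regret analysis of [11]. The use of interpolation inequalities to obtain matching certificates and examples comes from performance estimation [12]. For deterministic quadratic problems, (3) is a form of Wielandt's inequality [13]. Stability for $\kappa<\kappa_\theta$ is a small-angle condition in the sense of [9] and is not claimed as new. The contribution here is the exact cost.

**Organization:** Section 2 states the assumptions and results. Section 3 evaluates the price in examples, and Section 4 lists open questions. All proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation:** The Euclidean norm is $\|\cdot\|$. For a random vector $X$ we write $\bar X=\mathsf E[X]$ and $\|X\|_2^2=\mathsf E\|X\|^2$. The history up to the choice of $u_n$ is $\mathcal F_n$, and $\|X\|_{2,n}^2=\mathsf E[\|X\|^2\mid\mathcal F_n]$.

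**Assumptions:**

**(A1)** Each $G^{(n)}$ is non-negative and $\mu$-strongly convex, with $L$-Lipschitz gradient. We set $\kappa=L/\mu>1$ and $\ell=\kappa-1$.

**(A2)** Each $\mathcal U^{(n)}=\prod_i\mathcal U_i^{(n)}$ is a product of compact convex sets, one per agent. These sets and $u_0$ lie in a compact convex set $\mathcal U=\prod_i\mathcal U_i$ of diameter $b_{\mathcal U}$.

**(A3)** The $\Phi_n$ are identically distributed, $\Phi_{n+1}$ is independent of $\mathcal F_n$, and $\varphi(u,\Phi)$ is square integrable for each $u$. Moreover,

$$\|\hat g_n\|_{2,n}\le\sigma,\qquad \|\hat g_n-(A^\circ_{n+1})^\intercal\nabla G^{(n)}(x_n)\|_{2,n}\le\varepsilon_m .$$

We use one of two compliance models.

**(A4)** *Scalar agents.* We have $x^i=\varphi^i(u^i,\Phi)\in\mathbb R$ and $A^\circ_{n+1}=I$. Each mean response $\bar\varphi^i(s)=\mathsf E[\varphi^i(s,\Phi)]$ is non-decreasing and $\bar w$-Lipschitz on the interval $\mathcal U_i$. For some $c>0$ and all $s,s'\in\mathcal U_i$,

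$$\operatorname{Var}[\varphi^i(s,\Phi)-\varphi^i(s',\Phi)]\le c^2[\bar\varphi^i(s)-\bar\varphi^i(s')]^2 .$$

**(A5)** *Affine agents of any dimension.* We have $x_n=A_{n+1}u_n+b_{n+1}$, where $A_{n+1}$ and $b_{n+1}$ are functions of $\Phi_{n+1}$. There are $\theta\in(0,\pi/2)$ and $W=\operatorname{diag}(w_iI)$, with one weight $0<w_i\le\bar w$ per agent, such that

$$\|A^\circ_{n+1}Wv-A_{n+1}v\|_{2,n}\le\sin\theta\,\|A_{n+1}v\|_{2,n}\qquad\text{for all }v\text{ and }n .$$

Neither model requires independence between agents. If $x^i=\Phi^iu^i$ with $\mathsf E\Phi^i>0$, then $c$ is the largest coefficient of variation of the gains. The matrix $W$ is used only in the analysis. A regularization term $\eta u_n$, as used in [1], can be absorbed into $\varepsilon_m$.

### 2.2 The Price for Scalar Agents

For $P>1$ and $1\le\lambda\le P$, define

$$\zeta=2\lambda-1-\frac{\lambda^2}{P},\qquad B=1+\frac{\ell\lambda^2}{2\lambda-1},\qquad \Psi(P,\lambda)=\frac{\zeta}{\zeta+\ell(P-1)}\Big(\frac{\kappa P}{B}-1\Big).\tag{4}$$

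With the convention $\inf\emptyset=\infty$, let

$$\mathcal P(\kappa,c):=\inf\Big\{P>1:\ \max_{1\le\lambda\le P}\Psi(P,\lambda)\ge c^2\Big\}.\tag{5}$$

The upper bounds rest on a comparison between any two random inputs.

**Lemma 2.1.** *Let $G$ satisfy (A1), and let $X,Y$ be square-integrable random vectors. Put $Z=X-Y$ and $g=\nabla G(X)$.*

*(i) Suppose $\|Z-\bar Z\|_2\le c\|\bar Z\|$ and $\mathcal P=\mathcal P(\kappa,c)<\infty$. There is $\nu\in[1,\mathcal P]$, depending only on $(\kappa,c)$, such that*

$$\mathsf E\,G(X)\le\mathcal P\,\mathsf E\,G(Y)+\nu\,\bar g^\intercal\bar Z .$$

*(ii) If $G$ is quadratic and $\|Z-\bar Z\|_2\le c\|\bar Z\|$, the same inequality holds with both $\mathcal P$ and $\nu$ replaced by $1+\kappa c^2$.*

*(iii) If $\mathcal R=\mathcal R(\kappa,\theta)<\infty$, then*

$$\mathsf E\,G(X)\le\mathcal R\,\mathsf E\,G(Y)+\frac{\sqrt{\mathcal R}}{\cos\theta}\Big(\mathsf E[g^\intercal Z]-\sin\theta\,\|g\|_2\|Z\|_2\Big).$$

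Algorithm (2) controls the time average of the last term in each inequality. The resulting error is proportional to

$$\mathcal E_N:=\frac{b_{\mathcal U}^2}{2\alpha N}+\frac{\alpha\sigma^2}{2}+b_{\mathcal U}\varepsilon_m+\frac{b_{\mathcal U}}{\alpha N}\sum_{n=0}^{N-1}\|u^*_{n+1}-u^*_n\| .$$

Its four terms account for the initial condition, volatility, measurement error and time variation.

**Theorem 2.2.** *Suppose (A1)–(A4) hold and $\mathcal P(\kappa,c)<\infty$. For every $\alpha>0$ and $N\ge1$, D-OFO satisfies*

$$\frac1N\sum_{n=0}^{N-1}\mathsf E[J^{(n)}(u_n)]\le\mathcal P(\kappa,c)\Big[\frac1N\sum_{n=0}^{N-1}J^{(n)}(u_n^*)+\bar w\,\mathcal E_N\Big].$$

The benchmark is the global minimum in (1), even when nonlinear compliance makes $J^{(n)}$ non-convex. The next theorem shows that the factor cannot be improved for any gain distribution.

**Theorem 2.3.** *Fix $\kappa>1$ and a distribution on $\mathbb R$ with mean $m>0$ and variance $c^2m^2\in(0,\infty)$. Consider $d$ agents with $x^i=\Phi^iu^i$, where the gains are independent with this distribution. Let $1\le P'<\mathcal P(\kappa,c)$, where $\mathcal P=\infty$ is allowed.*

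*There are $d_0$ and $\alpha_0>0$ with the following property. For each $d\ge d_0$, there are a static cost satisfying (A1) and a box $\mathcal U$ on which D-OFO with exact measurements satisfies*

$$\liminf_{N\to\infty}\mathsf E[J(u_N)]\ge P'\min_{\mathcal U}J>0$$

*for every $0<\alpha\le\alpha_0$ and every $u_0\in\mathcal U$.*

The extremal cost is a tracking term plus a soft constraint:

$$G(x)=\tfrac12\|x-x^{\rm ref}\|^2+\tfrac\ell2\operatorname{dist}(x,\mathcal K)^2 .\tag{6}$$

The circular cone $\mathcal K$ tolerates more imbalance between agents when their average input is higher. D-OFO therefore reacts to imbalance by raising all setpoints. Because the gains are random, this also increases the imbalance.

**Importance of non-quadratic costs:** Quadratic models of multiplicative uncertainty go back to Brainard [14]. They can understate the price by an arbitrarily large factor.

**Corollary 2.4.** *If the costs are restricted to quadratic functions, Theorems 2.2 and 2.3 hold with $1+\kappa c^2$ in place of $\mathcal P(\kappa,c)$.*

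### 2.3 Vector Agents and Imperfect Compliance Estimates

**Theorem 2.5.** *Suppose (A1)–(A3) and (A5) hold, with $\kappa<\kappa_\theta$. Then (2) satisfies*

$$\frac1N\sum_{n=0}^{N-1}\mathsf E[J^{(n)}(u_n)]\le\frac{\mathcal R}{N}\sum_{n=0}^{N-1}J^{(n)}(u_n^*)+\frac{\sqrt{\mathcal R}}{\cos\theta}\,\bar w\,\mathcal E_N .$$

*For each such $(\kappa,\theta)$, there is a static instance with exact measurements in which $J(u_N)\to\mathcal R\min_{\mathcal U}J>0$ for every $0<\alpha\le1$. No finite factor is valid when $\kappa\ge\kappa_\theta$.*

This theorem covers S-OFO as well as D-OFO. Since $\mathcal R-1\sim\kappa\theta^2$ as $\theta\to0$, the excess cost caused by inexact recovery of $A_{n+1}$ is quadratic in the recovery error.

The two prices are different, but always close.

**Corollary 2.6.** *Let $c=\tan\theta$. Then $\mathcal P(\kappa,c)$ is finite if and only if $\kappa<\kappa_\theta$, and in that case*

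$$\frac{\mathcal R(\kappa,\theta)}{1+\frac12\sin^2(\theta/2)}\le\mathcal P(\kappa,c)<\mathcal R(\kappa,\theta).$$

## 3 Examples

The numbers in this section are evaluations of the formulas above. No simulations are involved.

### 3.1 Toy Problems

**Uniform gains:** For $\Phi^i\sim\mathrm{Unif}[0,1]$ we have $c^2=1/3$ and $\theta=\pi/6$. By Corollary 2.6, formula (3) gives the price to within 3.4%. At $\kappa=4$, we find $\mathcal P\approx3.235$ and $\mathcal R\approx3.261$, while the price over quadratic costs is $7/3$. At $\kappa=10$, the price lies between $35.9$ and $37.2$, against $13/3$ for quadratic costs.

**Random capacity:** Let $x^i=\min(u^i,\Phi^i)$ with $u^i\in[0,1]$ and $\Phi^i\ge0$. Suppose $\mathsf P(\Phi^i\ge1)\ge p_0$ for some $p_0\in(0,1)$. The objective $J$ need not be convex.

For $s>s'$, the increment $\Delta=\min(s,\Phi^i)-\min(s',\Phi^i)$ lies in $[0,s-s']$ and has mean at least $p_0(s-s')$. Hence $\mathsf E\Delta^2\le(\mathsf E\Delta)^2/p_0$, and (A4) holds with $c^2=1/p_0-1$. For $p_0=0.9$ and $\kappa=4$, D-OFO is within a factor $1.53$ of the global optimum, up to the tracking term. This holds however the capacity shortfalls are correlated across agents.

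### 3.2 Real-Time Optimal Power Flow

Each inverter in [1] has a random gain on active power and complies fully in reactive power. Its compliance matrix is $\operatorname{diag}(\Phi^i,1)$, and its rating couples the two setpoints. For D-OFO, (A5) holds with $W=wI$ and

$$\sin^2\theta=\max\Big\{\frac{\mathsf E(w-\Phi^i)^2}{\mathsf E(\Phi^i)^2},\ (w-1)^2\Big\},$$

provided the right side is below one. The table evaluates this for the distributions tested in [1], with the Beta laws rescaled affinely to their supports. The value $\kappa=4$ is the condition number of the input cost in [1]. The voltage term changes it by an amount that depends on the feeder.

| Gain | Support | $w$ | $\sin\theta$ | $\kappa_\theta$ | $\mathcal R(4,\theta)$ |
|---|---|---|---|---|---|
| Beta(4,2) | $[0,1]$ | $8/11$ | $3/11$ | 51.8 | 1.36 |
| Beta(2,4) | $[0,1]$ | $4/9$ | $5/9$ | 10.9 | 4.69 |
| Uniform | $[0,1]$ | $1/2$ | $1/2$ | 13.9 | 3.26 |
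| Beta(4,2) | $[-0.5,1]$ | $10/19$ | $9/19$ | 15.8 | 2.82 |
| Uniform | $[-0.5,1]$ | $1/4$ | $\sqrt3/2$ | 3 | $\infty$ |
| Beta(4,2) | $[-1,1]$ | $1/3$ | $\sqrt{8/15}$ | 5.31 | 50.4 |

The remaining three distributions have non-positive mean, so (A5) fails for every $w$. They are exactly the cases in Table 1 of [1] where D-OFO is worse than S-OFO in both reported metrics.

## 4 Conclusions

For scalar agents, the worst-case cost of ignoring non-compliance is determined by $\kappa$ and $c$. Dependence, heterogeneity and nonlinearity within (A4) do not increase it. Three questions remain open.

- The factor $\mathcal R$ is exact over the class (A5). What is the price for one prescribed distribution of compliance matrices?
- How far can an optimally tuned regularization parameter $\eta$ lower the price?
- Is there an exact counterpart for primal-dual algorithms with output constraints?

## A Technical Proofs

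We first record some properties of (4) and (5). The function $\zeta$ is concave in $\lambda$ and positive at both ends of $[1,P]$, so $\zeta>0$. It follows that $1\le\lambda^2/(2\lambda-1)<P$, and hence $\kappa\le B<\kappa P$.

**Lemma A.1.** *Let $c=\tan\theta$.*

*(i) We have $\mathcal P=\infty$ for $\kappa\ge\kappa_\theta$, and $\mathcal P\to\infty$ as $\kappa\uparrow\kappa_\theta$.*

*(ii) If $\kappa<\kappa_\theta$, then $1+c^2\le\mathcal P<\mathcal R$ and $\max_\lambda\Psi(\mathcal P,\lambda)=c^2$. Every maximizer lies in $(1,\mathcal P)$.*

*Proof.* The bounds $B\ge\kappa$, $B\ge\ell\lambda^2/(2\lambda-1)$ and $\zeta\le2\lambda-1$ give

$$\Psi\le P-1,\qquad \Psi\le\frac{\kappa\zeta}{\ell B}\le\Big(2-\frac1P\Big)^2\frac{\kappa}{\ell^2}.$$

We have $c^2=4\kappa_\theta/(\kappa_\theta-1)^2$, and $4\kappa/\ell^2$ is decreasing in $\kappa$. The second bound therefore proves (i).

The first bound gives $\mathcal P\ge1+c^2$. Substitution in (4) yields

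$$\Psi(\lambda^2,\lambda)=\frac{4\kappa(\lambda^2-1)}{(\ell(\lambda+1)+2)^2}\Big[1+\frac{\ell(\lambda-1)^2}{2\kappa(\lambda+1)(2\lambda-1+\ell\lambda^2)}\Big].$$

At $\lambda=\sqrt{\mathcal R}$ the first factor equals $c^2$, so $\Psi(\mathcal R,\sqrt{\mathcal R})>c^2$. Continuity of $P\mapsto\max_\lambda\Psi$ gives $\mathcal P<\mathcal R$ and $\max_\lambda\Psi(\mathcal P,\lambda)=c^2$.

Finally, $\Psi$ has positive derivative in $\zeta$ and negative derivative in $B$. Also,

$$\partial_\lambda\zeta=2(1-\lambda/P),\qquad\partial_\lambda B=\frac{2\ell\lambda(\lambda-1)}{(2\lambda-1)^2}.$$

Thus $\partial_\lambda\Psi$ is positive at $\lambda=1$ and negative at $\lambda=P$. ∎

The next step replaces function values by a quadratic form. For vectors $X,Y,p,q$, with $Z=X-Y$, let

$$Q_\lambda=P\Big(\|Y\|^2+\frac{\|q\|^2}{\ell}\Big)-\|X\|^2-\frac{\|p\|^2}{\ell}-2\lambda\,p^\intercal\Big(Z-\frac{p-q}{\ell}\Big).\tag{7}$$

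Lemma 2.1 is invariant under translation and under positive scaling of $G$. In proving it, we may therefore assume that $\mu=1$ and that $G$ is minimized at the origin. Then $h=G-\frac12\|\cdot\|^2$ is convex with $\ell$-Lipschitz gradient, $h(0)\ge0$ and $\nabla h(0)=0$. By [15, Thm. 2.1.5], for all $x,x'$,

$$h(x')\ge h(x)+\nabla h(x)^\intercal(x'-x)+\frac1{2\ell}\|\nabla h(x)-\nabla h(x')\|^2 .\tag{8}$$

**Lemma A.2.** *If $p=\nabla h(X)$, $q=\nabla h(Y)$ and $1\le\lambda\le P$, then $2[PG(Y)-G(X)]\ge Q_\lambda$.*

*Proof.* Put $f=h-\|\nabla h\|^2/(2\ell)$, so that $2G(X)=\|X\|^2+\|p\|^2/\ell+2f(X)$, and likewise for $Y$. Inequality (8) with $x=0$ gives $f\ge0$. With $(x,x')=(X,Y)$, it gives

$$f(X)-f(Y)\le p^\intercal\big(Z-(p-q)/\ell\big).$$

It remains to note that $Pf(Y)-f(X)\ge\lambda[f(Y)-f(X)]$. ∎

We need two lower bounds on $Q_\lambda$, one for the means and one for the fluctuations. Define

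$$\xi=\frac{\ell(P-\lambda)}{\zeta+\ell(P-1)},\qquad \nu=P-(P-1)\xi=\lambda+\frac{\zeta\xi}{\ell},\qquad \Lambda_1=\frac{\kappa P\zeta}{\zeta+\ell(P-1)},$$

$$\chi=\frac{B}{\kappa P-B},\qquad \omega=P-1-\frac1\chi=\frac{P(B-\kappa)}{B},\qquad \Lambda_2=B(1+\chi).$$

Then $0\le\xi<1$, $1\le\nu\le P$, $\chi>0$, $\omega\ge0$ and $\Lambda_1/\Lambda_2=\Psi(P,\lambda)$.

**Lemma A.3.** *For all $X,Y,p,q$, with $v=q/\ell$, the following hold.*

*(i) $Q_\lambda\ge\Lambda_1\|Z\|^2-2\nu(X+p)^\intercal Z$. Equality holds if $X=-p=\xi Z$ and $q=\lambda p/P$.*

*(ii) $Q_\lambda\ge-\Lambda_2\|Z\|^2+2\omega\,v^\intercal(Y-v)$. Equality holds if $Y=v=\chi Z$ and $p=\ell\lambda X/(2\lambda-1)$.*

*Proof.* Eliminating $Y$ and completing the square in $q$ gives

$$Q_\lambda=(P-1)\|X\|^2-2PX^\intercal Z+P\|Z\|^2-2\lambda p^\intercal Z+\frac\zeta\ell\|p\|^2+\frac P\ell\Big\|q-\frac{\lambda p}P\Big\|^2 .\tag{9}$$

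The identity $(P-\lambda)^2=P(P-1-\zeta)$ implies $\Lambda_1=P-\xi^2(P-1+\zeta/\ell)$. The difference of the two sides in (i) is therefore

$$(P-1)\|X-\xi Z\|^2+\frac\zeta\ell\|p+\xi Z\|^2+\frac P\ell\Big\|q-\frac{\lambda p}P\Big\|^2 .$$

For (ii), eliminate $X$ and complete the square in $p$:

$$Q_\lambda=P\|Y\|^2-\|Y+Z\|^2+\ell P\|v\|^2-(B-1)\|v+Z\|^2+\Sigma,$$

where

$$\Sigma=\frac{2\lambda-1}{\ell}\Big\|p-\frac{\ell\lambda}{2\lambda-1}(v+Z)\Big\|^2 .$$

Using $\omega+1/\chi=P-1$ and $B/\chi=\kappa P-B$, the difference of the two sides in (ii) is

$$\Sigma+\omega\|Y-v\|^2+\frac1\chi\|Y-\chi Z\|^2+\frac{B-1}{\chi}\|v-\chi Z\|^2 .$$

Both differences are non-negative and vanish in the stated cases. ∎

*Proof of Lemma 2.1 (i).* Take $P=\mathcal P$ and a maximizer $\lambda$ from Lemma A.1, so that $\Lambda_1=c^2\Lambda_2$. Let $p=\nabla h(X)$, $q=\nabla h(Y)$ and $v=q/\ell$. Note that $g=X+p$.

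Let $(Y',v')$ be an independent copy of $(Y,v)$. Adding (8) for the two orderings of $Y$ and $Y'$ gives $(v-v')^\intercal(Y-Y')\ge\|v-v'\|^2$. Taking expectations,

$$\mathsf E\big[(v-\bar v)^\intercal\big((Y-\bar Y)-(v-\bar v)\big)\big]\ge0 .\tag{10}$$

Since $Q_\lambda$ is a quadratic form, its expectation is its value at the means plus its expectation at the centered variables. Apply Lemma A.3 (i) to the first part. Apply Lemma A.3 (ii) and (10) to the second. Together with Lemma A.2, this gives

$$2\,\mathsf E[PG(Y)-G(X)]\ge\Lambda_1\|\bar Z\|^2-\Lambda_2\|Z-\bar Z\|_2^2-2\nu\bar g^\intercal\bar Z\ge-2\nu\bar g^\intercal\bar Z .\qquad∎$$

*Proof of Lemma 2.1 (ii).* Adding a non-negative constant to $G$ preserves the inequality. We may thus take $G(x)=\frac12|x|^2$, where $|\cdot|$ is the norm defined by the Hessian. The hypothesis implies $\mathsf E|Z-\bar Z|^2\le\kappa c^2|\bar Z|^2$. By the triangle and Cauchy–Schwarz inequalities,

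$$\mathsf E|X-\bar X|^2\le(1+\kappa c^2)\big(\mathsf E|Y-\bar Y|^2+|\bar Z|^2\big).$$

Add $|\bar X|^2\le(1+\kappa c^2)|\bar X|^2$ and use $|\bar X|^2+|\bar Z|^2=|\bar Y|^2+2\bar g^\intercal\bar Z$. ∎

*Proof of Lemma 2.1 (iii).* Take $P=\mathcal R$ and $\lambda=\sqrt{\mathcal R}$, so that $\zeta=2(\lambda-1)$. Put $k=\lambda/(\lambda+1)$ and $t=\tan(\theta/2)$. Definition (3) gives

$$\frac{t^2}{1-t^2}=\frac{\lambda-1}{\ell(\lambda+1)+2}.$$

Drop the last square in (9), and then apply Cauchy–Schwarz to $g-kZ=(X-kZ)+p$:

$$\begin{aligned}Q_\lambda+2\lambda g^\intercal Z&\ge(\lambda^2-1)\|X-kZ\|^2+\frac{2(\lambda-1)}{\ell}\|p\|^2+2\lambda k\|Z\|^2\\&\ge\frac{2\lambda t^2}{k(1-t^2)}\|g-kZ\|^2+2\lambda k\|Z\|^2 .\end{aligned}$$

Expanding the square and taking expectations,

$$\mathsf E\,Q_\lambda\ge\frac{2\lambda}{1-t^2}\Big[\frac{t^2}{k}\|g\|_2^2+k\|Z\|_2^2-(1+t^2)\mathsf E[g^\intercal Z]\Big].$$

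The first two terms in the bracket sum to at least $2t\|g\|_2\|Z\|_2$. Since $\sin\theta=2t/(1+t^2)$ and $\cos\theta=(1-t^2)/(1+t^2)$, the claim follows from Lemma A.2. ∎

We now turn to the algorithm. Under (A4), extend each $\bar\varphi^i$ continuously by constants outside $\mathcal U_i$, and let $H$ be a separable function with $\nabla H=\bar\varphi$. Under (A5), let $H(u)=\frac12u^\intercal Wu$. In both cases $H$ is convex with $\bar w$-Lipschitz gradient. Put $\delta_n=\nabla H(u_n)-\nabla H(u_n^*)$.

**Lemma A.4.** *Under (A1)–(A3) and either (A4) or (A5),*

$$\frac1N\sum_{n=0}^{N-1}\mathsf E\big[\nabla G^{(n)}(x_n)^\intercal A^\circ_{n+1}\delta_n\big]\le\bar w\,\mathcal E_N .$$

*Proof.* Let $V(u,v)=H(u)-H(v)-\nabla H(v)^\intercal(u-v)$, so that $0\le V(u,v)\le\frac{\bar w}2\|u-v\|^2$.

For $v\in\mathcal U^{(n)}$, projection onto $\mathcal U^{(n)}$ does not increase $V(\cdot,v)$. Under (A4), each summand of $V$ is a convex scalar function minimized at $v^i$, and clipping moves its argument toward $v^i$. Under (A5), the projection is non-expansive in each block. Smoothness of $H$ then gives

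$$V(u_{n+1},u_n^*)\le V(u_n,u_n^*)-\alpha\hat g_n^\intercal\delta_n+\tfrac12\bar w\alpha^2\|\hat g_n\|^2 .$$

For $u,v,v'\in\mathcal U$, we also have

$$V(u,v')-V(u,v)=[\nabla H(v)-\nabla H(v')]^\intercal(u-v')-V(v',v)\le\bar w\,b_{\mathcal U}\|v-v'\| .$$

Apply this with $(u,v,v')=(u_{n+1},u_n^*,u_{n+1}^*)$, sum over $n$, and divide by $\alpha N$. Finally, $\delta_n$ is $\mathcal F_n$-measurable with $\|\delta_n\|\le\bar wb_{\mathcal U}$. By (A3), replacing $\hat g_n$ with $(A^\circ_{n+1})^\intercal\nabla G^{(n)}(x_n)$ changes $\mathsf E[\hat g_n^\intercal\delta_n]$ by at most $\bar wb_{\mathcal U}\varepsilon_m$. ∎

*Proof of Theorem 2.2.* Condition on $\mathcal F_n$, and take $X=x_n$ and $Y=\varphi(u_n^*,\Phi_{n+1})$. The conditional mean of $Z$ is $\delta_n$. Summing (A4) over the agents gives $\|Z-\delta_n\|_{2,n}\le c\|\delta_n\|$. Apply Lemma 2.1 (i), average over $n$, and use Lemma A.4 together with $0<\nu\le\mathcal P$. ∎

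*Proof of Theorem 2.3.* A cost satisfying (A1) for one value of $\kappa$ satisfies it for every larger value. By Lemma A.1 (i), it suffices to treat $\kappa<\kappa_\theta$. Let $P=\mathcal P$, and let $\lambda\in(1,P)$ maximize $\Psi(P,\cdot)$.

*Step 1: a planar configuration.* Define vectors in $\mathbb R^2$ by

$$X=\big(\xi,\ (1+\chi)c\big),\qquad Y=(\xi-1,\ \chi c),$$

$$p=\Big(-\xi,\ \frac{\ell\lambda(1+\chi)c}{2\lambda-1}\Big),\qquad q=\Big(-\frac{\lambda\xi}{P},\ \ell\chi c\Big).$$

Then $Z=(1,c)$. The first coordinates give equality in Lemma A.3 (i), and the second coordinates give equality in Lemma A.3 (ii).

Hold these vectors fixed. Since $X_1+p_1=0$ and $Y_2=q_2/\ell$, Lemma A.3 applied coordinatewise gives, for every $\lambda'\in[1,P]$,

$$Q_{\lambda'}\ge\Lambda_1(\lambda')-c^2\Lambda_2(\lambda')=\Lambda_2(\lambda')\big[\Psi(P,\lambda')-c^2\big],$$

with equality at $\lambda'=\lambda$. The right side is differentiable and attains its maximum, zero, at the interior point $\lambda$. The left side is affine in $\lambda'$ and touches it there from above. Hence the left side vanishes identically. With $\hat X=X-p/\ell$ and $\hat Y=Y-q/\ell$, definition (7) gives

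$$p^\intercal(\hat X-\hat Y)=0,\qquad \|X\|^2+\|p\|^2/\ell=P\big(\|Y\|^2+\|q\|^2/\ell\big).\tag{11}$$

We have $p_1<0<p_2$, $\hat Y_2=0$ and $\hat X_2\ge0$. Define a convex wedge with apex $\hat Y$, and a planar cost, by

$$K=\{a\in\mathbb R^2:\ p_1(a_1-\hat Y_1)+p_2|a_2|\le0\},\qquad \Gamma(a)=\tfrac12\|a\|^2+\tfrac\ell2\operatorname{dist}(a,K)^2 .$$

By (11), $\hat X$ lies on the boundary of $K$, with outward normal $p$. It is therefore the projection of $X$, and $\nabla\Gamma(X)=X+p$. Also $\operatorname{dist}(Y,K)\le\|q\|/\ell$. Consequently,

$$\partial_1\Gamma(X)=0,\qquad \Gamma(X)\ge P\,\Gamma(Y)>0 .\tag{12}$$

With $O=(\xi-1-\chi,0)$, we have $X=O+(1+\chi)(1,c)$ and $Y=O+\chi(1,c)$.

*Step 2: embedding in a network.* Let $d\ge2$, and let $\mathbf 1\in\mathbb R^d$ be the all-ones vector. Define

$$S(x)=\frac{\mathbf 1^\intercal x}{d},\qquad T(x)=\frac{\|x-S(x)\mathbf 1\|}{\sqrt d},\qquad G(x)=d\,\Gamma\big(O+(S(x),T(x))\big).$$

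The set $\mathcal K=\{x:O+(S(x),T(x))\in K\}$ is a translate of a convex circular cone. The map $\sqrt d\,(S,T)$ is non-expansive, and it is an isometry on each half-plane bounded by $\mathbb R\mathbf 1$. Since $K$ is symmetric about the first axis,

$$\operatorname{dist}(x,\mathcal K)=\sqrt d\,\operatorname{dist}\big(O+(S(x),T(x)),K\big).$$

Thus $G$ has the form (6) with $x^{\rm ref}=-O_1\mathbf 1\ne0$. It satisfies (A1) with $\mu=1$ and $L=\kappa$.

Take $\mathcal U=[0,(2+\chi)/m]^d$. The minimum of $J$ is positive, because

$$2J(u)\ge\|mu-x^{\rm ref}\|^2+c^2m^2\|u\|^2 .$$

Let $A=\operatorname{diag}(\Phi)$, $F(u)=\mathsf E\nabla G(Au)$, $\hat u=(1+\chi)\mathbf 1/m$ and $\check u=\chi\mathbf 1/m$. The law of large numbers gives $(S(\Phi),T(\Phi))\to m(1,c)$ in $L_2$ as $d\to\infty$. For the second coordinate, use $(T-cm)^2\le|T^2-c^2m^2|$ and $L_1$ convergence of the sample variance. Since $\nabla\Gamma$ is Lipschitz,

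$$J(\hat u)/d\to\Gamma(X),\qquad J(\check u)/d\to\Gamma(Y),\qquad \|F(\hat u)\|^2/d\to0 .\tag{13}$$

For the last limit, note that the coordinates of $F(\hat u)$ are equal by exchangeability. Their common value is $\mathsf E\,\partial_1\Gamma\big(O+(S,T)(A\hat u)\big)$, which tends to $\partial_1\Gamma(X)=0$.

*Step 3: D-OFO settles near $\hat u$.* The map $x\mapsto\nabla G(x)-\frac{\kappa+1}2x$ is $\frac\ell2$-Lipschitz, and $\|Av\|_2=m\sqrt{1+c^2}\,\|v\|$. Hence

$$[F(u)-F(u')]^\intercal(u-u')\ge\bar\mu\|u-u'\|^2,\qquad \bar\mu=\frac m2\Big(\kappa+1-\ell\sqrt{1+c^2}\Big).$$

Here $\bar\mu>0$ because $c^2<4\kappa/\ell^2$.

There is a constant $b$, independent of $d$, such that $\|\nabla G(Au)\|_2^2\le bd$ and $\|\nabla J(u)\|^2\le bd$ on $\mathcal U$. Non-expansiveness of the projection and Young's inequality give

$$\|u_{n+1}-\hat u\|_{2,n}^2\le(1-\alpha\bar\mu)\|u_n-\hat u\|^2+\frac\alpha{\bar\mu}\|F(\hat u)\|^2+\alpha^2bd .$$

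For $\alpha\le1/\bar\mu$, iterate this bound and use the Lipschitz bound on $J$ to obtain

$$\limsup_{N\to\infty}\frac{|\mathsf EJ(u_N)-J(\hat u)|}{d}\le\sqrt b\,\Big(\frac{\|F(\hat u)\|^2}{\bar\mu^2d}+\frac{\alpha b}{\bar\mu}\Big)^{1/2}.$$

The right side is arbitrarily small for large $d$ and small $\alpha$. The theorem follows from (12), (13) and $\min_{\mathcal U}J\le J(\check u)$. ∎

*Proof of Corollary 2.4.* For the upper bound, use Lemma 2.1 (ii) in the proof of Theorem 2.2. For the lower bound, put $P=1+\kappa c^2$ and

$$\Gamma(a)=\tfrac12(a_1^2+\kappa a_2^2),\quad O=(-1,0),\quad X=O+(1,c),\quad Y=O+(1,c)/P .$$

These satisfy (12). Repeat Steps 2 and 3 with $\hat u=\mathbf 1/m$, $\check u=\hat u/P$ and $\mathcal U=[0,2/m]^d$. The resulting $G$ is quadratic, with Hessian eigenvalues $1$ and $\kappa$. Since $F(u)=\nabla G(mu)$, we may take $\bar\mu=m$ for every $\kappa$. ∎

*Proof of Theorem 2.5.* Condition on $\mathcal F_n$, and take $X=x_n$ and $Y=A_{n+1}u_n^*+b_{n+1}$. By (A5) and Cauchy–Schwarz,

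$$\mathsf E[g^\intercal Z\mid\mathcal F_n]-\sin\theta\,\|g\|_{2,n}\|Z\|_{2,n}\le\mathsf E[g^\intercal A^\circ_{n+1}\delta_n\mid\mathcal F_n].$$

Lemmas 2.1 (iii) and A.4 give the upper bound.

For sharpness, let $t=\tan(\theta/2)$, $\tau=\kappa t^2<1$ and $\rho=(1-\tau)/(1+\tau)=\mathcal R^{-1/2}$. Let $f_1,f_2$ be the standard basis $e_1,e_2$ of $\mathbb R^2$ rotated by $\theta/2$. Define

$$\Gamma_0(x)=\tfrac12\|x\|^2+\tfrac\ell2(f_2^\intercal x)^2,\qquad X=\tau f_1+tf_2,\qquad Y=\rho(-\tau f_1+tf_2).\tag{14}$$

Let $A$ be the rotation by $\theta$. Then $e_1=\cos(\theta/2)(f_1-tf_2)$ and $Ae_1=\cos(\theta/2)(f_1+tf_2)$. It follows that $X-Y=\hat s\,Ae_1$ for some $\hat s>0$, and that

$$e_1^\intercal\nabla\Gamma_0(X)=0,\qquad (Ae_1)^\intercal\nabla\Gamma_0(Y)=0,\qquad \Gamma_0(X)=\mathcal R\,\Gamma_0(Y)>0 .$$

Consider one agent with $x=Au+Y$, $A^\circ=I$, cost $\Gamma_0$ and $\mathcal U=\{se_1:0\le s\le\hat s\}$. Assumption (A5) holds with $W=(\cos\theta)I$, and $J$ is minimized at $s=0$. For $0<\alpha\le1$, recursion (2) reads

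$$s_{n+1}=s_n-\alpha(1-\tau)\cos^2(\theta/2)\,(s_n-\hat s).$$

Thus $s_n\to\hat s$, and the limiting cost ratio is $\mathcal R$. Letting the condition number of this example increase to $\kappa_\theta$ shows that no finite factor is valid for $\kappa\ge\kappa_\theta$. ∎

*Proof of Corollary 2.6.* By Lemma A.1, only the lower bound remains. Shift the points in (14) to

$$X'=X+\epsilon e_2,\qquad Y'=Y+\epsilon e_2,\qquad \epsilon=\rho\tau\sin(\theta/2).$$

The point $-\rho\tau f_1+\epsilon e_2$ lies on the first axis. Let $K$ be the convex wedge with this apex, symmetric about that axis, whose upper edge has direction $f_1$. Put $\Gamma=\frac12\|\cdot\|^2+\frac\ell2\operatorname{dist}(\cdot,K)^2$.

The displacements of $X'$ and $Y'$ from their projections onto $K$ are $tf_2$ and $\rho tf_2$. Hence $\partial_1\Gamma(X')=0$. Since $Y_2=\rho^2X_2>0$, we also have

$$2\Gamma(X')=M+\epsilon^2,\qquad 2\Gamma(Y')=\rho^2M+\epsilon^2,\qquad M:=\tau(1+\tau)+2\epsilon X_2\ge2\tau^2 .$$

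Multiply the second coordinates of $X'$ and $Y'$ by a common fair random sign. This leaves both costs unchanged. The resulting random vectors satisfy the hypothesis of Lemma 2.1 (i), with $\bar g=0$. Therefore

$$\mathcal P\ge\frac{\Gamma(X')}{\Gamma(Y')}\ge\frac{\mathcal R}{1+\tau^2\sin^2(\theta/2)/M}\ge\frac{\mathcal R}{1+\frac12\sin^2(\theta/2)} .\qquad∎$$
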